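# Exact learning of DNF from equivalence queries with random counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that $s$-term DNF formulas over $n$ variables can be identified exactly, without membership queries, under two families of counterexample distributions. The learners are randomized, use Boolean circuits of polynomial size as hypotheses, and do not know the distribution.

Suppose that the probability of an assignment, read as a number $N$, lies between constant multiples of $N^{-b}$ and $N^{-a}$, for fixed $b\ge a>1$. Then learning takes polynomial time. Under the uniform distribution, and whenever the conditional probability of each bit is bounded away from 0 and 1, it takes polynomially many queries and time $n^{O(\log s)}$.

We also prove that polynomial-size DNF hypotheses cannot replace circuits in the first result, already for $a=2$ and $b=4$. The same argument settles, for the number of queries, an open problem of Balcázar, Castro, Guijarro and Simon.

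## 1 Introduction

In Angluin's model of exact learning [1], a learner submits hypotheses to a teacher, who either accepts or returns a counterexample. One of the oldest questions about the model is whether DNF formulas can be learned efficiently. Polynomially many DNF hypotheses of polynomial size do not suffice [2]. With more general hypotheses the obstacle is computational. Randomized polynomial time is enough given an NP oracle [10]. Without the oracle, the best bound we know of for formulas of polynomial size is $2^{\tilde O(n^{1/3})}$ [19].

Balcázar, Castro, Guijarro and Simon [4] proposed drawing the counterexamples from a distribution that belongs to a prescribed family. Their motivation came from PAC learning, where restricting the distribution makes several hard classes tractable. They wanted the same possibility for exact learning.

Later work has clarified the number of queries. If the learner knows the distribution, every finite class $\mathcal C$ is learnable with $O(\log|\mathcal C|)$ proper queries in expectation [3, 5], and the logarithm can be replaced by the Littlestone dimension [9, 14]. These learners go through the whole class, which takes exponential time for DNF.

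Random counterexamples can also be used to boost a PAC learner to very small error [11, 16]; see also [12]. However, the PAC learner must then cope with distributions concentrated on very small regions, and no efficient learner of this kind is known for DNF. Under the uniform distribution, error $\varepsilon$ is reached in time $n^{O(\log(s/\varepsilon))}$ from examples [23], and in time polynomial in $n,s,1/\varepsilon$ with membership queries [18]. Exact identification requires $\varepsilon<2^{-n}$, where both bounds are exponential.

Our first main result is a polynomial-time exact learner for unrestricted DNF under *power-law* distributions (Corollary 4). An example is the distribution that gives the $N$-th assignment a probability proportional to $1/N^2$. The result follows from a stronger one (Theorem 3): the teacher may be an adversary, provided that its counterexamples are, as binary numbers, at most a constant factor longer than necessary. Smallest counterexamples were known to help in learning finite automata [6, 17]. We are not aware of an earlier result of this kind for DNF.

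Our second main result covers the uniform distribution, and every distribution in which each bit keeps a constant amount of uncertainty given the previous ones (Theorem 9). The learner identifies the target with polynomially many queries in time $n^{O(\log s)}$. Up to the constant in the exponent, this is the time that Verbeurgt's algorithm [23] needs for constant error.

Both learners rest on one observation. Suppose that a hypothesis $h$ is nearly correct, and flip its value on a set $A$ described by a circuit. A counterexample to the new hypothesis tends to be a member of $A$. Thus an accurate hypothesis lets the learner solve search problems, and the size of these problems grows with the accuracy. We show that the search available at any moment is enough to improve the accuracy further.

Bshouty et al. [10] already used subset and superset queries in place of an NP oracle. Here the search power is absent at the start and has to be acquired by learning. Since our learners profit from computation done by the teacher, they give no improvement for PAC learning.

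The hypotheses in both results are circuits. Section 4 uses the strong consistency dimension of [4] to show that the first result fails with DNF hypotheses. It also addresses the question left open in [4]: teachers that are uniform on an unknown subdomain save at most a polynomial factor in queries, even when hypotheses may be longer than the target.

We use the following notation. The instance space is $X=\{0,1\}^n$, and the target $f$ is a DNF with at most $s$ terms, where $n,s\ge2$ are given to the learner. We identify Boolean functions with sets, write $\oplus$ for symmetric difference, and write $\log$ for the logarithm to base 2.

The *error* of $h$ under a distribution $D$ is $D(h\oplus f)$. The *$D$-teacher* answers YES if this error is zero. Otherwise it returns an instance drawn from $D(\cdot\mid h\oplus f)$, independently for each query. A learner succeeds when it receives YES. The distributions in Sections 2 and 3 have full support, so that YES means $h=f$ everywhere. The learner knows the parameters of the family but not $D$. Its running time includes writing down the hypotheses.

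## 2 Short Counterexamples and Power-Law Teachers

Subsection 2.1 shows how short counterexamples solve search problems. Subsection 2.2 represents a DNF as a vote over a set of features small enough to be searched. Subsection 2.3 combines the two and derives the result for power laws.

The *length* $\mathrm{len}(x)$ of an instance is the largest $i$ with $x_i=1$, or 0 if there is none. Let $c\ge1$ be an integer. A teacher is *$c$-short* if each counterexample $x$ that it returns satisfies

$$\mathrm{len}(x)\le c\,(\mathrm{len}(x^*)+1),$$

where $x^*$ is a shortest counterexample to the same hypothesis. Subject to this condition, the teacher may choose its answers adaptively.

### 2.1 Searching with a Short Teacher

**Lemma 1** *Suppose that a $c$-short teacher has answered the hypothesis $h^*$ with a counterexample of length $\ell$. Let $t\ge0$ be an integer and $\Gamma$ a circuit with at most $\ell/c^2+t$ inputs. With at most $2^{t+4}$ queries or evaluations of $\Gamma$, the learner can find an input accepted by $\Gamma$ or establish that there is none.*

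**Proof.** Let $j=\lfloor \ell/c^2\rfloor-3$. If $j<0$, try all inputs. Otherwise, fix all but $j$ of the inputs in each of the at most $2^{t+4}$ possible ways. It remains to handle a circuit with $j$ inputs by one query.

Let $\ell^*$ be the length of a shortest counterexample to $h^*$. We have

$$c(\ell^*+1)\ge\ell>c\,(c(j+1)+1).$$

Hence $h^*$ is correct on all instances of length at most $c(j+1)$.

Let $A$ consist of the instances of length at most $j$ whose first $j$ bits are accepted by the circuit, and submit $h^*\oplus A$. The counterexamples of length at most $c(j+1)$ are exactly the members of $A$. If $A$ is nonempty, the teacher must therefore return one of them. Any other answer shows that $A$ is empty. •

### 2.2 DNF as a Vote over Few Features

Lemma 1 supplies only $\ell/c^2$ bits of search, too few to describe a term on $\ell$ variables. We therefore approximate each term by a combination of much narrower ones. The construction by blocks is standard; tradeoffs of this type between degree and weight appear in [8].

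We use the following known fact [13]. There is an absolute constant $K_0$ such that, for all $B\ge1$ and $0<\varepsilon\le1/2$, some real polynomial of degree at most $K_0\sqrt{B\log(1/\varepsilon)}$ is within $\varepsilon$ of the AND function everywhere on $\{0,1\}^B$.

**Lemma 2** *Let $0<\gamma\le1$ and $B=\lceil(2K_0/\gamma)^2\log(4s)\rceil$. For each $\ell\ge0$ there are an integer $L\le\gamma\ell+2B+1$ and functions*

$$\phi_i:\{0,1\}^\ell\to\{-1,0,1\},\qquad i\in\{0,1\}^L,$$

*computable in polynomial time from $i$ and the instance, with the following property. For every DNF $g$ on $\ell$ variables with at most $s$ terms, there is a probability vector $\pi$ such that, for all $x$,*

$$(2g(x)-1)\sum_i\pi_i\phi_i(x)\ \ge\ \frac1{8s3^B+2}.$$

**Proof.** Split the variables into $B$ blocks, possibly empty, of size at most $\lceil\ell/B\rceil$. Let $d=\lfloor\gamma B/2\rfloor$. The features are the functions $\pm T$, where $T$ is a term whose variables lie in at most $d$ blocks. The empty term is included.

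An index uses one bit for the sign, $B$ bits for the set of blocks, and two bits for each variable in these blocks. Invalid indices denote the zero function. Thus we may take

$$L=1+B+2d\lceil\ell/B\rceil\le\gamma\ell+2B+1.$$

By the choice of $B$, a multilinear polynomial $p$ of degree at most $d$ approximates the AND of $B$ bits within $1/(4s)$. Since $|p|\le2$ on the cube, Möbius inversion bounds each coefficient of degree $j$ by $2\cdot2^j$. The absolute values of the coefficients therefore sum to at most $2\cdot3^B$.

Write each term $T$ of $g$ as $T_1\wedge\dots\wedge T_B$ according to the blocks, and consider

$$4\sum_T p(T_1,\dots,T_B)-2.$$

This function is at least 1 where $g=1$ and at most $-1$ where $g=0$. It is a nonnegative combination of features with total weight at most $8s3^B+2$. Dividing by the total weight gives $\pi$. •

### 2.3 The Polynomial-Time Learner

The learner maintains multiplicative weights on the features, as in Winnow [20]. It cannot list them all, so it rounds almost all weights to zero by hashing and lets the teacher locate the others. Combining hashing with a search oracle goes back to Stockmeyer [22].

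**Theorem 3** *There is a randomized learner, with circuits as hypotheses, that identifies every $s$-term DNF from every $c$-short teacher with probability at least $1-\delta$. It runs in time*

$$s^{O(c^4)}\,(n+\log(1/\delta))^{O(1)}.$$

**Proof.** Apply Lemma 2 with $\gamma=1/c^2$, so that $B=O(c^4\log s)$. Let $\eta$ be the largest power of $1/2$ with $4\eta\le1/(8s3^B+2)$. Then $1/\eta=s^{O(c^4)}$.

The learner first submits the constant 0, and then works in stages. A stage is associated with a number $\ell$ and a hypothesis $h^*$ that received a counterexample of length $\ell$. By Lemma 1, throughout the stage the learner can search any circuit on the feature indices with at most $2^{2B+5}$ queries. The answers to these auxiliary queries are used only for the search.

At the start of a stage, each feature has weight $w_i=2^{-L}$. Let

$$S(x)=\sum_iw_i\phi_i(x),$$

where only the first $\ell$ bits of $x$ are read. Call a hypothesis *faithful* if it equals 1 wherever $S>\eta$ and 0 wherever $S<-\eta$.

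The learner repeatedly constructs and submits a faithful hypothesis. If the counterexample is longer than $\ell$, a new stage begins, with this hypothesis as $h^*$. Otherwise, let $x$ be the counterexample and $y=2f(x)-1$. The learner stores $(x,y)$, thereby implicitly performing the update

$$w_i\leftarrow w_i\,(1+\eta y\phi_i(x)-\eta^2).$$

*Number of updates.* Faithfulness implies $yS(x)\le\eta$. If the weights sum to at most 1 before an update, then afterwards they sum to at most $(1-\eta^2)+\eta^2=1$. Hence they always sum to at most 1.

Let $\pi$ be given by Lemma 2 for the formula obtained from $f$ by setting the variables after the $\ell$-th to zero. The quantity $\sum_i\pi_i\ln w_i$ starts at $-L\ln2$ and is never positive. For $z=\eta y\phi_i(x)-\eta^2$ we have $\ln(1+z)\ge z-z^2$ and $z^2\le2\eta^2$. Each update therefore increases this quantity by at least

$$4\eta^2-\eta^2-2\eta^2=\eta^2.$$

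A stage thus has at most $L/\eta^2$ updates. There are at most $n+1$ stages, so the learner receives YES provided that all these hypotheses are faithful.

*Constructing a faithful hypothesis.* A circuit containing the stored examples computes $w_i$ from $i$. Let $\sigma=\eta^2/16$. All the numbers $w_i/\sigma$ are multiples of $2^{-P}$, for some $P$ polynomial in $L$ and $1/\eta$.

Choose a uniformly random affine map from $\{0,1\}^L$ to $\{0,1\}^P$ over the two-element field, and read its value at $i$ as a binary fraction $\xi_i\in[0,1)$. Define

$$\widehat w_i=\sigma\lfloor w_i/\sigma+\xi_i\rfloor .$$

These variables are pairwise independent, and

$$\mathbb E\,\widehat w_i=w_i,\qquad \operatorname{Var}\widehat w_i\le\sigma w_i,\qquad \Pr[\widehat w_i\ne0]\le w_i/\sigma .$$

By Markov's inequality, more than $16/\sigma$ of them are nonzero with probability at most $1/16$. By Chebyshev's inequality, for each fixed $x$, the sum $\widehat S(x)=\sum_i\widehat w_i\phi_i(x)$ differs from $S(x)$ by $\eta$ or more with probability at most $1/16$.

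The learner lists the indices with $\widehat w_i\ne0$ by searching repeatedly for one that is not yet on the list. If the list exceeds $16/\sigma$ entries, it stops and uses the constant 0 as a *vote*. Otherwise the vote is the explicit circuit that tests $\widehat S(x)>0$.

For each $x$ with $|S(x)|>\eta$, the vote has the required value with probability at least $7/8$. By Hoeffding's inequality and a union bound over the instances, the majority of $O(n+\log(1/\delta'))$ independent votes is faithful with probability at least $1-\delta'$.

Take $\delta'$ to be $\delta$ divided by the bound on the number of these hypotheses, and give up if a stage exceeds its bound on updates. The number of queries, their size, and the remaining work are polynomial in $n$, $2^B$, $1/\eta$ and $\log(1/\delta)$. •

We now turn to distributions. Number the instances by $N(x)=1+\sum_ix_i2^{i-1}$. For $1<a\le b$ and $K\ge1$, let $\mathcal P_{a,b,K}$ be the family of all distributions $D$ such that

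$$K^{-1}N(x)^{-b}\ \le\ D(x)\ \le\ K\,N(x)^{-a}\qquad\text{for all }x .$$

**Corollary 4** *Fix $1<a\le b$ and $K\ge1$. A randomized learner with circuit hypotheses identifies every $s$-term DNF from the $D$-teacher, for every unknown $D\in\mathcal P_{a,b,K}$, with probability at least $1-\delta$ and in time polynomial in $n$, $s$ and $\log(1/\delta)$.*

**Proof.** The instances longer than $\ell$ have $N(x)>2^\ell$, so their total probability is at most $K2^{-(a-1)\ell}/(a-1)$. A shortest counterexample, of length $\ell^*$, has probability at least $2^{-b\ell^*}/K$. The teacher's answer is therefore longer than $c(\ell^*+1)$ with probability at most

$$\frac{K^2}{a-1}\,2^{\,b\ell^*-(a-1)c(\ell^*+1)} .$$

This is at most $1/2$ for all $\ell^*$ if $c$ is a large enough constant.

Run the learner of Theorem 3 with confidence parameter $\delta/2$, and let $Q$ bound its number of queries. Repeat each query $\lceil\log(2Q/\delta)\rceil$ times and pass on the shortest answer. With probability at least $1-\delta/2$, all the answers passed on are legal for a $c$-short teacher. •

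## 3 The Uniform Teacher and Other Sources

Under the uniform distribution, all $n$ variables matter from the start, and length is no longer a useful measure of progress. We use the error instead. Subsection 3.1 relates the error to the available search. Subsection 3.2 shows that this search finds useful terms. Subsection 3.3 uses these terms to halve the error.

Fix $0<\alpha\le1/2$. A distribution $D$ on $X$ is an *$\alpha$-source* if

$$\alpha\le D(x_i=1\mid x_1,\dots,x_{i-1})\le1-\alpha$$

for every $i$ and every prefix. These are the sources of Santha and Vazirani [21]. They include the uniform distribution and all product distributions with biases in $[\alpha,1-\alpha]$. In this section $D$ is an unknown $\alpha$-source, and implied constants depend only on $\alpha$.

Let $\beta=\log(1-\alpha)/\log\alpha$, so that $0<\beta\le1$. Every instance has probability between $\alpha^n$ and $(1-\alpha)^n=\alpha^{\beta n}$. Hence any nonzero error $\varepsilon$ satisfies

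$$\varepsilon\ge\alpha^n\qquad\text{and}\qquad D(x)\le\varepsilon^\beta\ \text{ for all }x. \tag{1}$$

Let $\gamma$ be the largest power of $1/2$ not exceeding $\alpha\beta/8$, and put

$$r=1+\Big\lceil\frac2\alpha\ln n\Big\rceil,\qquad \theta=\frac\gamma4,\qquad \lambda=\Big\lceil\frac2\gamma\log(2s)\Big\rceil,\qquad \tau=\frac{\theta^\lambda}{2s}.$$

Note that $r=O(\log n)$ and $1/\tau=s^{O(1)}$.

### 3.1 Searching with a Random Teacher

**Lemma 5** *Suppose that the learner holds a circuit $h$ with error $0<\varepsilon\le1/2$. Let $\Gamma$ be a circuit, with any number of inputs, that accepts a fraction $p\ge\varepsilon^\beta$ of its inputs. With probability at least $1/5$, a single query yields YES or an input accepted by $\Gamma$.*

**Proof.** Choose a uniformly random affine map $\psi$, over the two-element field, from $X$ to the inputs of $\Gamma$. Let $A=\{x:\Gamma(\psi(x))=1\}$ and $E=h\oplus f$, and submit $h\oplus A$. Its set of counterexamples is $E\oplus A$. An answer $x\in A$ gives the accepted input $\psi(x)$.

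Let $Y=D(A\setminus E)/\varepsilon^\beta$. Since $D(E\setminus A)\le\varepsilon^\beta$, the probability of success, given $\psi$, is at least $Y/(1+Y)$.

By (1), $Y$ is a sum of pairwise independent indicators with coefficients at most 1. Its mean is $\mu=p(1-\varepsilon)/\varepsilon^\beta\ge1/2$, and $\mathbb EY^2\le\mu+\mu^2$. The Cauchy–Schwarz inequality gives

$$\mathbb E\,\frac Y{1+Y}\ \ge\ \frac{\mu^2}{\mathbb E[Y(1+Y)]}\ \ge\ \frac\mu{2+\mu}\ \ge\ \frac15 .$$

•

### 3.2 Guessing a Term

At error $\varepsilon$, the relevant terms may have about $\log(1/\varepsilon)$ literals. Naming these literals takes about $\log(1/\varepsilon)\log n$ bits, while Lemma 5 supplies only $\beta\log(1/\varepsilon)$. We close the gap by describing terms through examples.

Intersecting $O(\log n)$ positive examples is an idea used by De, Diakonikolas and Servedio [15] for examples drawn uniformly from all satisfying assignments. Our examples may come from a tiny part of a term, so their intersection may contain many spurious literals. Further examples and random deletions take care of these.

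Given a list $Z$ of positive examples, the procedure GUESS does the following.

1. Choose $J\in\{0,\dots,n\}$ at random.
2. Choose $r+J$ positions of $Z$ independently at random, and form the term of all literals common to these examples.
3. Delete each literal independently with probability $\theta$, and output the remaining term.

GUESS uses only fair coins. To choose among $v$ objects it tosses $\lceil\log v\rceil$ coins, and fails if the result is out of range. All objects then have the same probability, which is at least $1/(2v)$.

**Lemma 6** *Suppose that $|Z|\ge2rs$ and that the examples in any $r$ distinct positions of $Z$ agree on at most $u$ coordinates. With probability at least*

$$\frac{\tau}{n+1}\,(4s)^{-r}\,2^{-\gamma u},$$

*GUESS outputs a term that implies $f$ and covers at least $\tau|Z|$ positions of $Z$.*

**Proof.** We may assume $u\le n$. Some term $T$ of $f$ covers a sublist $Z_T$ with $|Z_T|\ge|Z|/s\ge2r$. We condition successively on four events.

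- $J=\lfloor u/\lambda\rfloor$. This has probability at least $1/(2n+2)$.
- The first $r$ positions are distinct and lie in $Z_T$. This has probability at least $(4s)^{-r}$.
- The other $J$ positions lie in $Z_T$. This has probability at least $(2s)^{-J}\ge2^{-\gamma u/2}$.
- No literal of $T$ is deleted. The first $r$ examples share all literals of $T$, so there are at most $u$ of them. The probability is at least $(1-\theta)^u\ge2^{-2\theta u}=2^{-\gamma u/2}$.

Under these events the output contains all literals of $T$, and so it implies $f$.

Let $U_j$ be the set of literals common to the first $j$ examples. Let $v_j$ be the average, over $x\in Z_T$, of the number of literals of $U_j$ that $x$ violates. After the first $r$ choices, the positions are independent and uniform in $Z_T$; for the analysis, draw one more. Then

$$\mathbb E\big[\,|U_j|-|U_{j+1}|\,\big]=\mathbb E\,v_j\qquad(r\le j\le r+J).$$

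The left-hand sides sum to at most $u$, and $v_j$ is nonincreasing in $j$. Consequently,

$$\mathbb E\,v_{r+J}\le\frac u{J+1}\le\lambda .$$

An example $x\in Z_T$ that violates $v$ literals of $U_{r+J}$ is covered precisely when they are all deleted. None of them belongs to $T$, so this happens with probability $\theta^v$. By Jensen's inequality, the expected fraction of $Z_T$ that is covered is at least $\theta^\lambda$.

This fraction is at most 1. It is therefore at least $\theta^\lambda/2$ with probability at least $\theta^\lambda/2$, and in that case $\tau|Z|$ positions are covered. Multiplying the probabilities and using $\theta^\lambda/4\ge\tau$ completes the proof. •

The next lemma bounds $u$ for the samples that the learner will use.

**Lemma 7** *Let $0<\varepsilon,\delta_0\le1$. Draw $m$ instances independently, each from a distribution bounded pointwise by $4D/\varepsilon$. With probability at least $1-\delta_0$, any $r$ of them agree on at most*

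$$u=\frac4\alpha\ln\frac{4m}{\varepsilon\delta_0}$$

*coordinates.*

**Proof.** First consider $r$ independent draws from $D$, revealed one coordinate at a time. Given the earlier coordinates, they all agree on the next one with probability at most $(1-\alpha)^{r-1}$. Let $v=\lceil u\rceil$. The probability that they agree on $v$ or more coordinates is at most

$$n^ve^{-\alpha(r-1)v}\le e^{-\alpha(r-1)v/2}\le e^{-\alpha rv/4}.$$

Passing to the given distributions multiplies this bound by at most $(4/\varepsilon)^r$. There are at most $m^r$ choices of positions. The total is at most $\big((4m/\varepsilon)e^{-\alpha v/4}\big)^r\le\delta_0$. •

We can now find a small consistent formula by greedy covering. Let

$$t(m)=\lceil(\ln m)/\tau\rceil+2rs .$$

**Lemma 8** *Suppose that the learner holds two circuits with positive errors, and let $\varepsilon$ be the smaller error. Suppose that it also holds $m$ labeled examples drawn as in Lemma 7, where $\delta_0<1/2$. Without knowing $\varepsilon$, it can, with probability at least $1-2\delta_0$, obtain YES or find a consistent DNF with at most $t(m)$ terms.*

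*It makes $O(m\log(m/\delta_0))$ queries, each formed by adding $\mathrm{poly}(n,s,m)$ gates to one of the two circuits. The time is $(4s)^{2r}$ times a polynomial in $n,s,m,1/\delta_0$ and the sizes of the circuits.*

**Proof.** Assume that the conclusion of Lemma 7 holds. Let $Z$ be the list of positive examples not yet covered. If $|Z|<2rs$, add one minterm for each of them and stop.

Otherwise, let $\Gamma$ be the circuit that runs GUESS, using its input as the coins. It accepts if the resulting term covers no negative example of the sample and at least $\tau|Z|$ positions of $Z$. The learner searches for an accepted input, adds the term to its formula, and repeats. This takes at most $m$ searches and produces at most $t(m)$ terms.

Since $4\gamma/\alpha\le\beta/2$, we have

$$2^{-\gamma u}\ \ge\ \Big(\frac{\varepsilon\delta_0}{4m}\Big)^{\beta/2}\ \ge\ \frac{\delta_0}{4m}\,\varepsilon^{\beta/2}.$$

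By Lemma 6, $\Gamma$ accepts a fraction $p\ge p_0\,\varepsilon^{\beta/2}$ of its inputs, where

$$p_0=\frac{\tau\delta_0}{4m(n+1)(4s)^r}.$$

Each search has two parts. First, the learner evaluates $\Gamma$ on $\lceil p_0^{-2}\ln(m/\delta_0)\rceil$ random inputs, without any query. Then it makes the query of Lemma 5 $\lceil5\ln(m/\delta_0)\rceil$ times with each of its two circuits. It gives up if both parts fail.

If $\varepsilon^{\beta/2}\ge p_0$, then $p\ge p_0^2$, and the first part fails with probability at most $\delta_0/m$. If $\varepsilon^{\beta/2}<p_0$, then $\varepsilon<1/2$ and $p\ge\varepsilon^\beta$. Lemma 5 then applies to the better circuit, and the second part fails with probability at most $\delta_0/m$. A union bound over the searches finishes the proof. •

### 3.3 From Small Error to No Error

It remains to turn consistent formulas into a hypothesis of smaller error. This is a form of boosting with counterexamples, as in [11, 16], together with the usual Occam argument [7]. We need one additional property: the learner must never sample from a region much smaller than the error of a hypothesis that it already holds.

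**Theorem 9** *Fix $0<\alpha\le1/2$. A randomized learner identifies every $s$-term DNF from the $D$-teacher, for every unknown $\alpha$-source $D$, with probability at least $1-\delta$. Its hypotheses are circuits of size $\mathrm{poly}(n,s)$. It makes $\mathrm{poly}(n,s)\log(2/\delta)$ equivalence queries and runs in time $n^{O(\log s)}\log(2/\delta)$.*

**Proof.** It suffices to succeed with probability $1/2$, since the learner can restart until it receives YES. Put

$$k=\lceil n\log(1/\alpha)\rceil+3,\qquad \zeta=\frac1{8k},\qquad \delta_0=\frac1{8k^2}.$$

Let $m$ be the least positive even integer with

$$2\cdot4^{\,n\,t(m)}\,e^{-\zeta m/2}\le\delta_0. \tag{2}$$

Since $t(m)$ grows only logarithmically with $m$, we have $m=\mathrm{poly}(n,s)$.

The learner starts with the constant 0 and runs $k$ phases, stopping whenever it receives YES. A phase starts with a circuit $h$ and with $R_0=X$. For $i=0,\dots,k-1$, it performs the following round.

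1. Submit $h\oplus R_i$ a total of $m$ times. If fewer than $m/2$ answers lie in $R_i$, end the phase with output $h\oplus R_i$.
2. Otherwise, keep the first $m/2$ answers that lie in $R_i$. Obtain $m/2$ more examples by submitting $h$.
3. Apply Lemma 8 to these examples, with the circuits $h$ and $h\oplus R_i$, to obtain a DNF $g_i$. Set $R_{i+1}=R_i\cap(h\oplus g_i)$.

If all rounds are completed, the output is $h\oplus R_k$. The next phase starts with the output of this one.

Let $E=h\oplus f$ and $\varepsilon=D(E)$. The learner submits $h$ once at the start of the phase, so we may assume $\varepsilon>0$. We show that, apart from a failure probability of $4\delta_0$ per round, the output has error at most $\varepsilon/2$ and

$$D(E\setminus R_i)\le i\zeta\varepsilon,\qquad D(R_i\setminus E)\le2^{-i} \tag{3}$$

for every set $R_i$ that is constructed. Both inequalities hold for $i=0$.

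The error of $h\oplus R_i$ is $e_i=D(R_i\setminus E)+D(E\setminus R_i)$. If $e_i=0$, the learner is done. Otherwise, each answer in step 1 lies in $R_i$ with probability $q_i=D(R_i\setminus E)/e_i$. By Hoeffding's inequality, except with probability $e^{-m/8}\le\delta_0$, the phase ends in step 1 only if $q_i<3/4$, and continues only if $q_i>1/4$.

If it ends, then (3) gives $e_i\le4D(E\setminus R_i)\le\varepsilon/2$, as required.

If it continues, the two halves of the sample are independent draws from $D(\cdot\mid R_i\setminus E)$ and $D(\cdot\mid E)$. Their labels are given by $h$ and $1-h$, respectively. Since $q_i>1/4$, both distributions are bounded by $4D/\min(\varepsilon,e_i)$. Thus Lemma 8 applies, and fails with probability at most $2\delta_0$.

There are at most $4^{n\,t(m)}$ formulas with at most $t(m)$ terms. By (2), except with probability $\delta_0$, each of them that is consistent with the sample has error at most $\zeta$ under both distributions. In particular, this holds for $g_i$.

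An instance of $E$ leaves $R_i$ only if $g_i$ errs on it. An instance outside $E$ stays in $R_i$ only if $g_i$ errs on it. Hence

$$D(E\setminus R_{i+1})\le D(E\setminus R_i)+\zeta\varepsilon,\qquad D(R_{i+1}\setminus E)\le\zeta\,D(R_i\setminus E),$$

which proves (3) for $i+1$. If all $k$ rounds are completed, then (1) and (3) bound the error of the output by $\varepsilon/8+2^{-k}\le\varepsilon/4$.

There are at most $k^2$ rounds in total, so the overall failure probability is at most $4\delta_0k^2=1/2$. Without a failure, the error after $k$ phases is at most $2^{-k}<\alpha^n$. By (1) it is zero, and a final query receives YES.

Finally, $h\oplus R_i$ is computed from a single copy of $h$ and the formulas $g_0,\dots,g_{i-1}$. Each phase therefore adds only polynomially many gates. Lemma 8 now gives the bounds on the number and size of the queries, and total time $(4s)^{2r}\,\mathrm{poly}(n,s)=n^{O(\log s)}$. •

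The only superpolynomial step is the private sampling in Lemma 8. As observed in [4], a learner for the $D$-teacher can be turned into a PAC learner for $D$. Polynomial time in Theorem 9 would therefore give a polynomial-time PAC learner for DNF from uniformly distributed examples.

## 4 The Strong Consistency Dimension and the Choice of Hypotheses

We now ask what happens when the hypotheses must come from the same representation class as the target. Subsection 4.1 gives a general lower bound, and Subsection 4.2 applies it twice. Running time plays no role here.

We follow the notation of [4]. For a representation class, $\mathcal C_{n,m}$ denotes the concepts of size at most $m$ on instances of length $n$. Thus $\ln|\mathcal C_{n,m}|=O(m)$. We assume $|\mathcal C_{n,m}|\ge2$ and $M\ge m$.

The *strong consistency dimension* $\mathrm{scdim}(n,m,M)$ is the least $d\ge1$ with the following property. Whenever no member of $\mathcal C_{n,M}$ is consistent with a partial concept $F$, some restriction of $F$ to at most $d$ instances rules out all members of $\mathcal C_{n,m}$.

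Let $\mathrm{LC}^{EQ}(n,m,M)$ be the number of queries needed to learn $\mathcal C_{n,m}$ with hypotheses from $\mathcal C_{n,M}$ against an adversary. Theorem 2 of [4] states that, for $d=\mathrm{scdim}(n,m,M)$,

$$d\ \le\ \mathrm{LC}^{EQ}(n,m,M)\ \le\ \lceil d\ln|\mathcal C_{n,m}|\rceil+1. \tag{4}$$

### 4.1 Hiding the Target in the Distribution

Theorem 17 of [4] hides a target by giving probability zero to the single instance where it differs from the center of a sphere. We replace the sphere by a distribution on targets, in the spirit of approximate fingerprints [2], and hide the entire set of differences.

**Lemma 10** *Suppose that $d=\mathrm{scdim}(n,m,M)\ge2$, and let $\nu=\ln|\mathcal C_{n,m}|/(d-1)$. There are a partial concept $F$, consistent with no member of $\mathcal C_{n,M}$, and a distribution $\mu$ on $\mathcal C_{n,m}$ such that*

$$\Pr_{f\sim\mu}[f(x)\ne F(x)]\le\nu\qquad\text{for all }x\in\mathrm{supp}(F). \tag{5}$$

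**Proof.** By the minimality of $d$, there is an $F$ that rules out $\mathcal C_{n,M}$ although any $d-1$ of its examples are consistent with some member of $\mathcal C_{n,m}$. Draw $d-1$ instances independently from any distribution $P$ on $\mathrm{supp}(F)$. A union bound gives

$$1\le\sum_{f\in\mathcal C_{n,m}}\big(1-P(f\ne F)\big)^{d-1}.$$

Hence some $f$ satisfies $P(f\ne F)\le\nu$. Since $P$ was arbitrary, the minimax theorem supplies $\mu$. •

For a target $f$, let $G_f=\{x\in\mathrm{supp}(F):f(x)=F(x)\}$.

**Lemma 11** *Suppose that no permitted hypothesis is consistent with $F$ and that $\mu$ satisfies (5). Let $w$ be a positive weight function on $\mathrm{supp}(F)$. For each target $f$, let $D_f$ be a distribution that is positive and proportional to $w$ on $G_f$, and such that*

$$D_f(X\setminus G_f)\le\xi\,D_f(x)\qquad\text{for all }x\in G_f .$$

*If $f$ is drawn from $\mu$ and the $D_f$-teacher answers, then any randomized learner receives YES within $q$ queries with probability at most $q(\nu+\xi)$.*

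**Proof.** We may assume that the learner continues for $q$ queries unless it receives YES. Consider a reference teacher that answers $h$ by drawing, in proportion to $w$, from the nonempty set

$$\{x\in\mathrm{supp}(F):h(x)\ne F(x)\}.$$

It never says YES, and its dialogue with the learner is independent of $f$. By (5), all its $q$ answers lie in $G_f$ with probability at least $1-q\nu$.

A reference answer $x\in G_f$ is a true counterexample. The $D_f$-teacher returns it with at least $1/(1+\xi)$ times its reference probability. Indeed, the true counterexamples inside $G_f$ all belong to the reference set, and those outside $G_f$ have total probability at most $\xi D_f(x)$.

Summing over the dialogues whose answers all lie in $G_f$, the real learner receives $q$ counterexamples with probability at least $(1+\xi)^{-q}(1-q\nu)\ge1-q(\nu+\xi)$. •

### 4.2 Two Applications

Let $\mathcal D_{unif}$ be the family of distributions that are uniform on some subdomain. For $M=m$, it is shown in [4] that $\mathcal D_{unif}$-teachers and randomization do not change polynomial learnability. The case of longer hypotheses was left open.

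**Theorem 12** *Let $M\ge m$. Suppose that a randomized learner with hypotheses from $\mathcal C_{n,M}$ receives YES within $q$ queries with probability at least $1-\delta>0$, for every target in $\mathcal C_{n,m}$ and every $\mathcal D_{unif}$-teacher. Then*

$$q\ \ge\ (1-\delta)\,\frac{\mathrm{scdim}(n,m,M)-1}{\ln|\mathcal C_{n,m}|},$$

*and consequently $\mathrm{LC}^{EQ}(n,m,M)=O\big(m^2q/(1-\delta)\big)$.*

**Proof.** The first inequality is trivial if the dimension is 1. Otherwise take $F$ and $\mu$ from Lemma 10. Let $D_f$ be uniform on $G_f$, or on $X$ if $G_f$ is empty. Lemma 11, with constant $w$ and $\xi=0$, gives $1-\delta\le q\nu$. The second claim follows from (4). •

The second application shows that Corollary 4 needs hypotheses more general than DNF.

**Theorem 13** *No randomized learner, whatever its running time, learns DNF from all $\mathcal P_{2,4,2}$-teachers with probability $1/2$ using polynomially many DNF hypotheses of polynomial size.*

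**Proof.** Suppose that there is such a learner, and let $\mathcal C_{n,m}$ refer to DNF. Run it over $n+1$ variables on the targets $x_{n+1}\wedge f$, for $f\in\mathcal C_{n,m}$. It uses at most $q$ hypotheses of size at most $M$, where $q$ and $M\ge m$ are polynomial in $n$ and $m$. We show that $d=\mathrm{scdim}(n,m,M)$ is then polynomial as well. We may assume $d\ge2$.

Take $F$ and $\mu$ from Lemma 10. Place $F$ on the half of the cube with $x_{n+1}=1$, and give label 0 to every instance with $x_{n+1}=0$. The resulting partial concept satisfies (5) for the new targets. No permitted hypothesis is consistent with it, because setting $x_{n+1}=1$ does not increase the size of a DNF.

Define $G_f$ with respect to this partial concept and the target $x_{n+1}\wedge f$. Let $D_f(x)$ be proportional to $N(x)^{-2}$ on $G_f$ and to $N(x)^{-4}$ elsewhere. The normalizing sum lies between 1 and 2, so $D_f\in\mathcal P_{2,4,2}$.

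At most $2^n$ instances lie outside $G_f$, and all of them have $N(x)>2^n$. Their total weight is at most $2^{-3n}$. Each instance of $G_f$ has weight at least $2^{-2n-2}$. Lemma 11 therefore applies with $\xi=2^{2-n}$, which is at most $4/d$ because $d\le2^n$. We obtain

$$\frac12\ \le\ q\,\frac{\ln|\mathcal C_{n,m}|+4}{d-1}.$$

Thus $d$ is polynomially bounded. By (4), DNF would be learnable against an adversary with polynomially many DNF hypotheses of polynomial size. Angluin [2] proved that this is impossible, regardless of running time. •

Theorem 13 relies on the learner's ignorance of the distribution. For the uniform distribution alone, polynomially many DNF hypotheses suffice if time is unlimited [3]. We do not know whether the running time of Theorem 9 can be achieved there with DNF hypotheses.
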